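# TWO-SIDED LAPLACE TRANSFORM ESTIMATES FROM SECOND DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Let $f$ be a bounded measurable function of $N$ independent random variables with values in arbitrary spaces, and let $h$ bound the operator norm of its signed matrices of second differences. For $|\lambda|h\leqslant 1/12$, we bound the log-Laplace transform of $f$ from above and from below around its Gaussian value. The constants do not depend on $N$ or on the size of the first differences. In the same range, centring at the mean field product measure makes the error cubic in the second differences alone. Under the hypotheses of a theorem of Catoni, this turns the rate $N^{\zeta-1/2}$ into its cube. Under those hypotheses, with $\zeta<1/2$ and a variance bounded below, we also compute deviation probabilities up to a factor $1+o(1)$ at all levels $o(N^{1/2-\zeta})$. Finally, we find the optimal constants in Catoni's inequality.

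*MSC:* 60E15; 60F10; 94A17; 60G42

*Keywords:* Product measures; Log-Laplace transform; Second differences; Mean field approximation; Moderate deviations

## Introduction

Let $X=(X_1,\dots,X_N)$ have independent coordinates, let $f$ be bounded and measurable, and put
$$Z=f(X)-\mathbb E f(X),\qquad V=\mathbb E(Z^2),\qquad \Lambda(\lambda)=\log\mathbb E\exp(\lambda Z).$$
Let $b_i$ be the largest first difference of $f$ in coordinate $i$. Let $c_{ij}$ be its largest mixed second difference in coordinates $i\neq j$, and set $c_{ii}=0$. Catoni [4, Theorem 1.1] proved that
$$\Bigl|\Lambda(\lambda)-\frac{\lambda^2}{2}V\Bigr|\leqslant|\lambda|^3\Bigl(\frac14\sum_{i,j}b_ic_{ij}b_j+\frac13\sum_ib_i^3\Bigr).\tag{1}$$
To compare orders of magnitude, we will use his normalisation
$$b_i\leqslant BN^{-1/2},\qquad c_{ij}\leqslant CN^{\zeta-3/2},\qquad 0\leqslant\zeta<1/2,\tag{2}$$
with $B$ and $C$ fixed. The error in (1) is then of order $|\lambda|^3N^{\zeta-1/2}$.

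Our main result, Theorem 1.1, dispenses with the $b_i$. It also replaces the entrywise suprema $c_{ij}$ by the operator norm $h$ of the *signed* matrices of second differences. For $|\lambda|h\leqslant1/12$, the error is at most $100|\lambda|^3hV$ plus an exponentially weighted third moment of the projections $\mathbb E(Z\mid X_i)$.

Theorem 2.1 removes this last term, in the same range of $\lambda$, by a change of product measure. Under (2), the error becomes $O(|\lambda|^3N^{3(\zeta-1/2)})$. Every higher power can be reached with no assumption on higher differences. Theorem 3.1 gives sharp deviation estimates when $\max_i b_i$ and the Hilbert–Schmidt norm of $c$ are small compared with $\sqrt V$. Theorem 4.1 holds for all $\lambda$ and shows that the best constants in (1) are $1/32$ and $1/(36\sqrt3)$.

The closest two-sided estimates we know are the following. Isaev and McKay [11] proved a version of (1) for complex martingales. Isaev, McKay and Zhang [12] expanded $\Lambda(\lambda)$ to order $m$, with an error of order $N(100|\lambda|\alpha)^{m+1}$ for small $|\lambda|\alpha$. Here $\alpha$ bounds the row sums of the absolute suprema of the differences of each order $1,\dots,m$. Isaev [10] extended this to complex functions. All these bounds involve worst-case first differences, and they do not see cancellations between second differences.

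Maurer [14] proved an upper estimate in terms of the Efron–Stein bound on the variance and a Hilbert–Schmidt norm of the second differences. Götze and Sambale [9] proved exponential integrability of the non-additive part of $f$ under second order conditions. On the discrete cube, our hypothesis is the one used by Anari et al. [1] to prove rapid mixing.

The error of the mean field approximation has been bounded from above under low complexity assumptions [6] and under log-concavity [13]. Theorem 2.1 is closest to [13], but it identifies the error up to a factor $1+O(|\lambda|h)$. The correction that appears is, for an arbitrary function, the second order term of Plefka's expansion [16]. Recent rigorous results on such corrections for pair interactions include [2,8].

As in [4], we work with martingale differences and Gibbs measures. We average over the order of the variables, as in Chatterjee [5], and we use the entropy method for self-bounding functions [3,14]. The main difficulty is the lower bound on $\Lambda$. It requires a lower tail estimate for the compensator of the exponential martingale (Lemma 1.1), and a proof that sampling the coordinates one at a time in random order nearly produces the Gibbs measure (Lemma 1.2).

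## 1. Functionals with bounded second differences

Let $X$ be the canonical process on $\bigotimes_{i=1}^N(\mathfrak X_i,\mathfrak B_i,\mu_i)$, and let $\mu=\bigotimes_i\mu_i$. The symbols $\mathbb P,\mathbb E,\mathbb V$ refer to $\mu$, and $\mathbb E_\rho,\mathbb V_\rho$ to another probability measure $\rho$. Relative entropy is written $\mathcal K(\rho,\mu)$. For a set $A$ of indices, $\mu_A$ denotes both $\bigotimes_{i\in A}\mu_i$ and the operator that integrates these coordinates.

Let $x^{i\to a}$ be $x$ with its $i$th coordinate replaced by $a$. Put
$$D_i^{a,a'}G(x)=G(x^{i\to a})-G(x^{i\to a'}),\qquad \operatorname{osc}_iG=\sup_{a,a'}D_i^{a,a'}G,\qquad|\nabla G|^2=\sum_i(\operatorname{osc}_iG)^2 .$$
Thus $b_i=\sup\operatorname{osc}_if$ and $c_{ij}=\sup|D_i^{a,a'}D_j^{z,z'}f|$. Our basic parameter is
$$h=h(f)=\sup_{x,y,y',z,z'}\Bigl\|\Bigl(\mathbf 1(i\neq j)\,D_i^{y_i,y_i'}D_j^{z_j,z_j'}f(x)\Bigr)_{i,j}\Bigr\|_{\rm op}.$$
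It does not depend on $\mu$, and it does not change when a sum of functions of one coordinate is added to $f$. Clearly $h\leqslant\|c\|_{\rm op}\leqslant\|c\|_{\rm HS}$. Finally, let $f_i(a)=\mathbb Ef(X^{i\to a})-\mathbb Ef(X)$.

**THEOREM 1.1.** – *For any bounded measurable $f$ and any real $\lambda$ such that $|\lambda|h\leqslant1/12$,*
$$\Bigl|\Lambda(\lambda)-\frac{\lambda^2}2V\Bigr|\leqslant|\lambda|^3\Bigl(100\,hV+7\sum_{i=1}^N\int|f_i|^3e^{4|\lambda f_i|}\,d\mu_i\Bigr).$$

**COROLLARY 1.1.** – *Let $\delta=200h+20\max_i\|f_i\|_\infty$. For $|\lambda|\delta\leqslant1$,*
$$(1-|\lambda|\delta)\frac{\lambda^2V}2\leqslant\Lambda(\lambda)\leqslant(1+|\lambda|\delta)\frac{\lambda^2V}2 .$$

*Remark 1.1.* – Under (2), the theorem recovers the order of (1) for $|\lambda|\leqslant N^{1/2-\zeta}/(12C)$. It also applies where (1) says nothing. On the uniform cube $\{-1,1\}^N$, take $f=N^{-1}\sum_{i<j}\epsilon_{ij}x_ix_j$, with $(\epsilon_{ij})$ a symmetric Hadamard matrix. Then $f_i=0$, $V\leqslant1/2$ and $h\leqslant8/\sqrt N$. The error is therefore at most $400|\lambda|^3/\sqrt N$ for $|\lambda|\leqslant\sqrt N/96$. The right-hand side of (1) is of order $|\lambda|^3N$, and $\|c\|_{\rm HS}$ does not tend to zero.

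*Remark 1.2.* – For $f=N^{-1}\sum_{i<j}x_ix_j$ on the same space, $f_i=0$, $h\leqslant4$ and $V\to1/2$. If $0<\lambda<1$, then
$$\Lambda(\lambda)\to-\tfrac12[\lambda+\log(1-\lambda)]\geqslant\lambda^2/4+\lambda^3/6,$$
whereas $\Lambda(\lambda)\to\infty$ if $\lambda>1$. Hence the term $|\lambda|^3hV$ has the right order, and a restriction on $|\lambda|h$ is necessary.

We will use the following standard facts [3, Chapters 2–4 and 6]. For a signed measure $u$ of total mass zero, let $\|u\|$ be half its total variation, so that $|\int\varphi\,du|\leqslant\|u\|\operatorname{osc}\varphi$. Pinsker's inequality reads $\|p-q\|^2\leqslant\mathcal K(p,q)/2$. We have
$$\mathbb E_\rho G\leqslant\mathcal K(\rho,\mu)+\log\mathbb Ee^G.\tag{3}$$
Let $X^{(j)}$ be $X$ with its $j$th coordinate resampled, and let $G^{(j)}=G(X^{(j)})$. The Efron–Stein and modified logarithmic Sobolev inequalities state that
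$$\mathbb V(G)\leqslant\sum_j\mathbb E(G-G^{(j)})_+^2,\qquad \operatorname{Ent}(e^G)\leqslant\sum_j\mathbb E\bigl[(G-G^{(j)})_+^2e^G\bigr],\tag{4}$$
where $\operatorname{Ent}(Y)=\mathbb E(Y\log Y)-\mathbb EY\log\mathbb EY$. If $|\nabla G|\leqslant L$ everywhere, then $\log\mathbb Ee^{t(G-\mathbb EG)}\leqslant t^2L^2/8$ for all real $t$. In that case,
$$\mathbb V(G)\leqslant L^2/4,\qquad|\mathbb E_\rho G-\mathbb EG|\leqslant L\sqrt{\mathcal K(\rho,\mu)/2}.\tag{5}$$

*Proof of Theorem 1.1.* – By homogeneity we may take $\lambda=1$. We use $h$ only as an upper bound, so we may assume $0<h\leqslant1/12$.

We may also assume that the spaces are finite and that $\mu$ has full support. Indeed, $f$ is the bounded almost sure limit of its conditional expectations on a suitable increasing sequence of products of finite partitions. Their matrices of second differences are averages of those of $f$, obtained by drawing the coordinates of $x,y,y',z,z'$ independently in the prescribed cells. So their norms are at most $h$, and all the other terms in the theorem pass to the limit.

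For a family $u=(u_i)$ of signed measures of mass zero, put
$$\|u\|^2=\sum_i\|u_i\|^2,\qquad G_u(x)=\sum_i\int f(x^{i\to a})\,u_i(da).$$
The hypothesis on $f$ will be used through the inequality
$$|\nabla(\mu_AG_u)|\leqslant h\|u\|\qquad\text{for every set }A,\tag{6}$$
which holds on arbitrary spaces. To prove it, let $w$ be a unit vector and let $\varphi_i(a)=\sum_{j\ne i}w_jD_j^{z_j,z_j'}f(x^{i\to a})$. The definition of $h$ gives $\sum_i(\operatorname{osc}\varphi_i)^2\leqslant h^2$. Therefore
$$\sum_jw_jD_j^{z_j,z'_j}G_u(x)=\sum_i\int\varphi_i\,du_i\leqslant h\|u\|.$$
This is (6) for $A=\emptyset$, and the general case follows by convexity.

For any set $S$ and any index $i$, define
$$d_{i,S}(x,a)=(\mu_{S^c\setminus\{i\}}f)(x^{i\to a})-(\mu_{S^c\cup\{i\}}f)(x),$$
$$\phi_{i,S}(x)=\log\int e^{d_{i,S}(x,a)}\mu_i(da),\qquad q_{i,S}(x,da)=e^{d_{i,S}(x,a)-\phi_{i,S}(x)}\mu_i(da).$$
These objects depend on $(S,x)$ only through $S\setminus\{i\}$ and $x_{S\setminus\{i\}}$. The function $d_{i,S}(x,\cdot)$ is centred under $\mu_i$. It is the martingale difference produced by revealing coordinate $i$ just after those of $S\setminus\{i\}$.

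Draw $t$ uniformly in $[0,1]$, and then put each index in $S$ independently with probability $t$. Write $\langle\cdot\rangle$ for the average over this random set. For each $i$, the set $S\setminus\{i\}$ has the law of the set of predecessors of $i$ in a uniformly random order. Orthogonality of martingale differences thus gives
$$V=\Bigl\langle\sum_i\mathbb E\int d_{i,S}(X,a)^2\mu_i(da)\Bigr\rangle.\tag{7}$$
We will compare $\Lambda(1)$ with the mean of $\Psi_f=\langle\sum_i\phi_{i,S}\rangle$. First we show that this mean is stable, in both directions, under a change of measure.

**LEMMA 1.1.** – *If $h\leqslant1/6$, then for any probability measure $\rho$,*
$$|\mathbb E_\rho\Psi_f-\mathbb E\Psi_f|\leqslant2h\bigl[\mathcal K(\rho,\mu)+\mathbb E\Psi_f\bigr].$$

*Proof.* – It is enough to prove this for $F=\sum_i\phi_{i,S}$ with $S$ fixed. Fix $x$ and put $u_i=q_{i,S}(x,\cdot)-\mu_i$. Since $\mathcal K(\mu_i,q_{i,S}(x,\cdot))=\phi_{i,S}(x)$, Pinsker's inequality gives $\|u\|^2\leqslant F(x)/2$. Let $G=\mu_{S^c}G_u$, with $u$ frozen, and let $\omega_j(x)=\operatorname{osc}_jG(x)$. By (6),
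$$\sum_j\omega_j(x)^2\leqslant h^2F(x)/2.\tag{8}$$

Let $y$ differ from $x$ only in coordinate $j$, and put $e_i=d_{i,S}(y,\cdot)-d_{i,S}(x,\cdot)$. For any family $v$ of signed measures of mass zero,
$$\sum_i\int e_i\,dv_i=\mu_{S^c}G_v(y)-\mu_{S^c}G_v(x)\leqslant h\|v\|.$$
It follows that $\sum_i(\operatorname{osc}e_i)^2\leqslant h^2$. As the $e_i$ are centred under $\mu_i$, the choice $v=u$ also shows that $\sum_i\int e_i(a)\,q_{i,S}(x,da)=G(y)-G(x)$. Now
$$F(y)-F(x)=\sum_i\log\int e^{e_i(a)}q_{i,S}(x,da),$$
so Jensen's inequality and Hoeffding's lemma yield
$$-\omega_j(x)\leqslant F(y)-F(x)\leqslant\omega_j(x)+h^2/8.\tag{9}$$

We claim that for $|\theta|\leqslant1/(2h)$,
$$\operatorname{Ent}(e^{\theta F})\leqslant3h^2\theta^2\,\mathbb E(Fe^{\theta F}).\tag{10}$$
For $\theta\geqslant0$, this follows from (4), (8) and the left half of (9).

For $\theta<0$, we have to bound $\sum_j\mathbb E[(\Delta_j)_+^2e^{\theta F}]$, where $\Delta_j=F^{(j)}-F$. If $\Delta_j>h^2/4$, the right half of (9) gives $\Delta_j\leqslant2\omega_j(X)$. If $0<\Delta_j\leqslant h^2/4$, the left half, applied at $X^{(j)}$, gives $\Delta_j\leqslant\omega_j(X^{(j)})$, and moreover $e^{\theta F}\leqslant2e^{\theta F^{(j)}}$. Since $X^{(j)}$ has the law of $X$,
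$$\mathbb E[(\Delta_j)_+^2e^{\theta F}]\leqslant6\,\mathbb E(\omega_j^2e^{\theta F}).$$
Together with (4) and (8), this proves (10).

Put $k(\theta)=\log\mathbb Ee^{\theta F}$. Inequality (10) says that $k(\theta)/\theta-3h^2k(\theta)$ is nonincreasing. Its limit at zero is $\mathbb EF$. Hence, for both signs of $\theta$,
$$k(\theta)-\theta\,\mathbb EF\leqslant\frac{3h^2\theta^2}{1-3h^2\theta}\,\mathbb EF.$$
At $\theta=\pm1/(2h)$ the right-hand side is at most $\mathbb EF$. Applying (3) to $\theta F$ ends the proof. □

From now on, $\rho$ is the Gibbs measure $d\rho=e^{Z-\Lambda(1)}d\mu$, and $\mathcal K=\mathcal K(\rho,\mu)$.

**LEMMA 1.2.** – $\quad0\leqslant\mathbb E_\rho\Psi_f-\Lambda(1)\leqslant2h^2\mathcal K.$

*Proof.* – Fix an order on the indices and let $S_i$ be the set of predecessors of $i$. Sampling the coordinates in this order from the kernels $q_{i,S_i}$ defines a probability measure $Q$ with
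$$dQ/d\mu=\exp\Bigl(Z-\sum_i\phi_{i,S_i}\Bigr).\tag{11}$$
Thus $\mathcal K(\rho,Q)=\mathbb E_\rho\sum_i\phi_{i,S_i}-\Lambda(1)$. Let $p_{i,S}$ be the law of $X_i$ given $X_{S\setminus\{i\}}$ under $\rho$. Using the chain rule for entropy and averaging over the order, we get
$$\mathbb E_\rho\Psi_f-\Lambda(1)=\Bigl\langle\sum_i\mathbb E_\rho\mathcal K(p_{i,S},q_{i,S})\Bigr\rangle.\tag{12}$$
We will bound the sum by $2h^2\mathcal K$ for each fixed $S$.

Let $U=S\cup\{i\}$ and $T=\log\mu_{U^c}(e^f)-\mu_{U^c}f$. As measures in $x_i$, $p=p_{i,S}$ is proportional to $e^Tq$, where $q=q_{i,S}$. Putting $T_0(x)=T(x)-\min_aT(x^{i\to a})\geqslant0$, we have
$$\mathcal K(p,q)=\mathbb E_pT_0+\log\mathbb E_pe^{-T_0}\leqslant\mathbb E_p(T_0+e^{-T_0}-1)\leqslant\tfrac12\mathbb E_pT_0^2 .$$
The function $D=D_i^{x_i,a}f$ does not depend on coordinate $i$. By Jensen's inequality,
$$T(x)-T(x^{i\to a})=-\log\mathbb E_\rho(e^{-D}\mid X_U=x_U)-\mu_{S^c}D(x)\leqslant\mathbb E_\rho(D-\mu_{S^c}D\mid X_U=x_U).$$
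Write $\max_D$ for the maximum over the functions $D=D_i^{a,a'}f$. We have shown that
$$\mathbb E_\rho\mathcal K(p_{i,S},q_{i,S})\leqslant\tfrac12\mathbb E_\rho\Gamma_i^2,\qquad\Gamma_i=\max_D\mathbb E_\rho(D-\mu_{S^c}D\mid X_{S\cup\{i\}}).\tag{13}$$

The conditioning in (13) depends on $i$, which prevents a direct use of the operator norm. To get round this, split $S^c$ into two sets $A$ and $A'$ by independent fair coins, and put
$$\alpha_i=\max_D\mathbb E_\rho(D-\mu_AD\mid X_{A^c\cup\{i\}}),\qquad\alpha_i'=\max_D\mathbb E_\rho(\mu_AD-\mu_{A'}\mu_AD\mid X_{A'^c\cup\{i\}}).$$
All these maxima are nonnegative. The tower property gives $\Gamma_i\leqslant\mathbb E_\rho(\alpha_i+\alpha'_i\mid X_{S\cup\{i\}})$, and so
$$\mathbb E_\rho\Gamma_i^2\leqslant2\mathbb E_\rho\alpha_i^2+2\mathbb E_\rho\alpha_i'^2.\tag{14}$$

Fix $A$ and $x_{A^c}$, and let $\tilde\rho$ be the corresponding conditional law of $X_A$ under $\rho$. For $i\notin A$, choose a pair $(a_i,a_i')$ attaining $\alpha_i$. Given a unit vector $w$ supported on $A^c$, put $u_i=w_i(\delta_{a_i}-\delta_{a_i'})$ for $i\notin A$, and $u_i=0$ otherwise. By (5) and (6),
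$$\sum_{i\notin A}w_i\alpha_i=\int G_u(x_{A^c},\cdot)\,d(\tilde\rho-\mu_A)\leqslant h\sqrt{\mathcal K(\tilde\rho,\mu_A)/2}.$$
Optimising in $w$, squaring, and using the chain rule again, we obtain
$$\mathbb E_\rho\sum_{i\notin A}\alpha_i^2\leqslant h^2\mathcal K/2.$$
The same argument, applied to $\mu_AG_u$ conditionally on $X_{A'^c}$, gives $\mathbb E_\rho\sum_{i\notin A'}\alpha_i'^2\leqslant h^2\mathcal K/2$.

Since $D$ does not depend on coordinate $i$, neither $\alpha_i$ nor $\alpha_i'$ changes when $i$ is moved between $A$ and $A'$. Each of the events $i\notin A$ and $i\notin A'$ has probability at least $1/2$. After averaging over the coins, each of the full sums $\sum_i\mathbb E_\rho\alpha_i^2$ and $\sum_i\mathbb E_\rho\alpha_i'^2$ is therefore at most $h^2\mathcal K$. The lemma follows from (12)–(14). □

Let us put $m_s=\mathbb E\Psi_{sf}$ for $s=1,2$, and bound $\mathcal K$. The entropy of $\rho$ relative to the measure (11) built from $2f$ is nonnegative. Averaging over the order, we get $2\mathbb E_\rho Z-\mathcal K\leqslant\mathbb E_\rho\Psi_{2f}$. Moreover $\mathbb E_\rho Z=\mathcal K+\Lambda(1)\geqslant\mathcal K$. Lemma 1.1, applied to $2f$, then gives
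$$\mathcal K\leqslant m_2+4h(\mathcal K+m_2),\qquad\text{whence}\qquad\mathcal K\leqslant2m_2.$$
By convexity, $m_1\leqslant m_2/2$. The two lemmas therefore show that
$$|\Lambda(1)-m_1|\leqslant2h^2\mathcal K+2h(\mathcal K+m_1)\leqslant\tfrac{16}3\,h\,m_2.\tag{15}$$
It remains to compare $m_s$ with $s^2V/2$. For this we need a moment bound proportional to the variance.

**LEMMA 1.3.** – *Under any product measure, if $r$ is bounded and centred and $|\nabla r|\leqslant L$, then $\mathbb E|r|^p\leqslant\frac12p!\,L^{p-2}\,\mathbb Er^2$ for all integers $p\geqslant2$.*

*Proof.* – Let $M_p=\mathbb E|r|^p$ and $k\geqslant2$. By (4), $\mathbb V(|r|^k)\leqslant k^2L^2M_{2k-2}$. By the Cauchy–Schwarz inequality and (5), $M_k^2\leqslant M_2M_{2k-2}\leqslant L^2M_{2k-2}/4$. Hence
$$M_{2k}\leqslant(k^2+\tfrac14)L^2M_{2k-2}\leqslant(2k-1)^2L^2M_{2k-2}.$$
Consequently $M_{2k-1}\leqslant(M_{2k}M_{2k-2})^{1/2}\leqslant(2k-1)LM_{2k-2}$, and we conclude by induction. □

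Let $\chi(y)=|y|^3e^{|y|}$. If $Y$ is bounded and centred with variance $v$, then $|\mathbb Ee^Y-1-v/2|\leqslant\mathbb E\chi(Y)/6$. Also,
$$0\leqslant v/2-\log(1+v/2)\leqslant(v/2)^{3/2}/3\leqslant\mathbb E\chi(Y)/6.$$
As the logarithm is 1-Lipschitz on $[1,\infty)$, it follows that
$$|\log\mathbb Ee^Y-v/2|\leqslant\mathbb E\chi(Y)/3.\tag{16}$$

For fixed $i,S,a$, write $d_{i,S}(X,a)=f_i(a)+r(X)$. Then $r$ is centred, and (6), applied with the single nonzero measure $u_i=\delta_a-\mu_i$, gives $|\nabla r|\leqslant h$. Summing the exponential series with Lemma 1.3 yields
$$\mathbb E\bigl(|r|^3e^{2s|r|}\bigr)\leqslant\frac{3h}{(1-2sh)^4}\,\mathbb E\,d_{i,S}(X,a)^2 .$$
By convexity, $\chi(sd_{i,S})\leqslant\frac12[\chi(2sf_i)+\chi(2sr)]$. Put $\Theta=\sum_i\int|f_i|^3e^{4|f_i|}d\mu_i$. From (7) and (16) we obtain
$$\Bigl|m_s-\frac{s^2V}2\Bigr|\leqslant\frac{4s^3}3\Bigl(\Theta+\frac{3hV}{(1-2sh)^4}\Bigr),\qquad s=1,2.$$
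Since $h\leqslant1/12$, this gives
$$|m_1-V/2|\leqslant\tfrac43\Theta+9hV,\qquad m_2\leqslant\tfrac{31}2V+\tfrac{32}3\Theta.$$
Substituting in (15), we find $|\Lambda(1)-V/2|\leqslant100hV+7\Theta$, which is the theorem. The corollary follows because $\sum_i\int f_i^2d\mu_i\leqslant V$ and $7e^{1/5}<10$. □

## 2. Centring at the mean field measure

Theorem 1.1 holds for every product measure with the same $h$, and it needs no control of the first differences. We can therefore choose a reference measure that absorbs the additive part of $f$, however large that part is.

For a product probability measure $\xi$, put
$$f_i^\xi(a)=\mathbb E_\xi f(X^{i\to a})-\mathbb E_\xi f,\qquad\ell^\xi(x)=\sum_if_i^\xi(x_i),\qquad g^\xi=f-\mathbb E_\xi f-\ell^\xi,$$
and let $W(\xi)=\mathbb V_\xi(g^\xi)$. If $X'$ is an independent copy of $X$, the Hoeffding decomposition gives
$$W(\xi)\leqslant\sum_{i<j}\mathbb E_\xi\bigl[(1-\xi_i)(1-\xi_j)f\bigr]^2=\frac14\sum_{i<j}\mathbb E_{\xi\otimes\xi}\bigl[D_i^{X_i,X_i'}D_j^{X_j,X_j'}f(X)\bigr]^2\leqslant\frac{\|c\|_{\rm HS}^2}8.\tag{17}$$
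Define the mean field value
$$\mathcal M(\lambda)=\sup\{\lambda\mathbb E_\xi Z-\mathcal K(\xi,\mu):\ \xi\text{ a product probability measure}\}.$$

**THEOREM 2.1.** – *Let $f$ be bounded and measurable, and let $|\lambda|h\leqslant1/12$. The supremum is attained at a single measure $\nu_\lambda$, which is the unique solution of the equations $d\nu_i\propto\exp(\lambda f_i^\nu)\,d\mu_i$. Moreover,*
$$\Bigl|\Lambda(\lambda)-\mathcal M(\lambda)-\frac{\lambda^2}2W(\nu_\lambda)\Bigr|\leqslant100|\lambda|^3h\,W(\nu_\lambda)\leqslant13|\lambda|^3h\|c\|_{\rm HS}^2 .$$

**COROLLARY 2.1.** – *Let $\kappa_r(\lambda)$ be the $r$th cumulant of $g^{\nu_\lambda}$ under $\nu_\lambda$. If $|\lambda|\,\|c\|_{\rm HS}\leqslant1/24$, then for every $m\geqslant2$,*
$$\Bigl|\Lambda(\lambda)-\mathcal M(\lambda)-\sum_{r=2}^m\frac{\lambda^r}{r!}\kappa_r(\lambda)\Bigr|\leqslant\bigl(12|\lambda|\,\|c\|_{\rm HS}\bigr)^{m+1}.$$

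*Remark 2.1.* – Under (2), $\|c\|_{\rm HS}\leqslant CN^{\zeta-1/2}$. The error in the theorem is then at most $13(C|\lambda|N^{\zeta-1/2})^3$, whatever $B$ may be. For $\zeta=0$ it tends to zero when $\lambda=o(N^{1/2})$, while (1) requires $\lambda=o(N^{1/6})$. The example of Remark 1.2, where $\nu_\lambda=\mu$, shows that the cubic order is attained.

*Remark 2.2.* – This gain is impossible for an approximation by polynomials in $\lambda$ of fixed degree. On the uniform cube, let $Y=N^{-1/2}\sum_ix_i$ and $f=Y+N^{\zeta-1/2}\cos Y$. Then (2) holds, and for fixed $\lambda$,
$$\Lambda(\lambda)=\lambda^2/2+N^{\zeta-1/2}\bigl[e^{-1/2}\lambda(\cos\lambda-1)+o(1)\bigr].$$
So no such approximation has error $o(N^{\zeta-1/2})$ on an interval.

*Proof of Theorem 2.1.* – Let $\xi$ and $\nu$ be product measures, let $u_i=\xi_i-\nu_i$, and put $\xi^t=\bigotimes_i(\nu_i+tu_i)$. For any bounded measurable $G$,
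$$\frac d{dt}\mathbb E_{\xi^t}G=\mathbb E_{\xi^t}\sum_j\int G(X^{j\to a})\,u_j(da),$$
which is at most $\|u\|\sup|\nabla G|$ in absolute value. Taking $G=G_v$ with $v_i=w_i(\delta_{a_i}-\delta_{a_i'})$, and using (6), we get
$$\sum_i\bigl[\operatorname{osc}(f_i^\xi-f_i^\nu)\bigr]^2\leqslant h^2\|u\|^2.\tag{18}$$
For $G=g^\nu$, the derivative equals $\sum_j\int(f_j^{\xi^t}-f_j^\nu)\,du_j$, whose absolute value is at most $th\|u\|^2$ by (18). Integrating and applying Pinsker's inequality to each marginal gives
$$|\mathbb E_\xi g^\nu|\leqslant\frac h2\|u\|^2\leqslant\frac h4\min\{\mathcal K(\xi,\nu),\mathcal K(\nu,\xi)\}.\tag{19}$$

Tilting a probability measure by $e^\varphi$ moves it by at most $\operatorname{osc}(\varphi)/4$ in the norm $\|\cdot\|$. Indeed, along the tilt by $e^{t\varphi}$, the derivative of the probability of an event is the covariance of its indicator with $\varphi$.

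By (18), the map sending $(\xi_i)$ to the family of probability measures proportional to $\exp(\lambda f_i^\xi)\mu_i$ is thus a contraction of a complete metric space, with ratio at most $|\lambda|h/4$. It has a unique fixed point $\nu=\nu_\lambda$, which depends continuously on $\lambda$. As $\mathbb E_\nu\ell^\nu=0$,
$$d\nu/d\mu=\exp[\lambda\ell^\nu+\mathcal K(\nu,\mu)].\tag{20}$$
Consequently, for any product measure $\xi$,
$$\lambda\mathbb E_\xi Z-\mathcal K(\xi,\mu)=\lambda\mathbb E_\nu Z-\mathcal K(\nu,\mu)+\lambda\mathbb E_\xi g^\nu-\mathcal K(\xi,\nu).$$
By (19), $\nu$ is the unique maximiser. Identity (20) also gives
$$\Lambda(\lambda)=\mathcal M(\lambda)+\log\mathbb E_\nu\exp(\lambda g^\nu).\tag{21}$$
Now $h(g^\nu)=h(f)$, and the one-coordinate projections of $g^\nu$ under $\nu$ vanish. Theorem 1.1, applied to $g^\nu$ and $\nu$, and (17) end the proof. □

*Proof of the corollary.* – Keep $\nu$ and $g=g^\nu$ fixed, and put $s=1/(12\|c\|_{\rm HS})$. (If $c=0$, then $g=0$ and there is nothing to prove.) Theorem 1.1 and (17) give
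$$\log\mathbb E_\nu e^{\pm sg}\leqslant9s^2W(\nu)\leqslant1/128,\tag{22}$$
an estimate of the kind proved in [9]. For complex $|z|\leqslant s$, we deduce that
$$|\mathbb E_\nu e^{zg}-1|\leqslant\mathbb E_\nu(e^{s|g|}-1-s|g|)\leqslant\mathbb E_\nu(e^{sg}+e^{-sg}-2)<1/4 .$$
Thus $\log\mathbb E_\nu e^{zg}$ is analytic and bounded by $1/3$ on this disc. Cauchy's inequality gives $|\kappa_r(\lambda)|/r!\leqslant s^{-r}/3$, and it remains to sum a geometric series in (21). □

## 3. Sharp deviation estimates

The same change of measure gives the deviation probabilities themselves. In this section the first differences do play a role. Assume that $\sigma=\sqrt V>0$, and put
$$\gamma=\max_ib_i+\|c\|_{\rm HS},\qquad I(\varepsilon)=\inf\{\mathcal K(\xi,\mu):\ \xi\text{ a product measure},\ \mathbb E_\xi Z\geqslant\varepsilon\}.$$
With $\Phi$ the standard normal distribution function, let
$$R(x)=e^{x^2/2}[1-\Phi(x)]=\int_0^\infty e^{-xt}\,d\Phi(t).$$

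**THEOREM 3.1.** – *There is a universal constant $K$ such that, if $x\geqslant0$ and $\eta=(1+x)\gamma/\sigma\leqslant1/K$, then*
$$\Bigl|\frac{\mathbb P(Z\geqslant x\sigma)}{R(x)\,e^{-I(x\sigma)}}-1\Bigr|\leqslant K\eta,\qquad\Bigl|I(x\sigma)-\frac{x^2}2\Bigr|\leqslant K\eta\,x^2 .$$

*Remark 3.1.* – Under (2), if $\sigma$ is bounded below, the relative error is $O((1+x)N^{\zeta-1/2})$. For $\zeta=0$, these are the range and the error of the Cramér–Petrov theorem for sums [15, Chapter VIII]. The function $I$ takes the place of the exponent containing Cramér's series.

*Proof.* – All implied constants are universal, and $\eta$ is taken small enough. Let $0\leqslant\lambda\leqslant2x/\sigma$, so that $\lambda\gamma\leqslant2\eta$. Write $\nu=\nu_\lambda$, $\ell=\ell^\nu$, $g=g^\nu$ and $s^2=\mathbb V_\nu(\ell)$.

We begin with the choice of $\lambda$. For $0\leqslant t\leqslant\lambda$, let $\pi_t$ be the product measure proportional to $e^{t\ell}\mu$. The densities of its marginals with respect to those of $\nu$ lie between $e^{-\lambda\gamma}$ and $e^{\lambda\gamma}$. Hence $\mathbb V_{\pi_t}(\ell)=s^2(1+O(\eta))$, and
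$$-\mathbb E\ell=\int_0^\lambda\mathbb V_{\pi_t}(\ell)\,dt=\lambda s^2(1+O(\eta)),\qquad\mathcal K(\nu,\mu)=\int_0^\lambda t\,\mathbb V_{\pi_t}(\ell)\,dt=\frac{\lambda^2s^2}2(1+O(\eta)).$$
By (19), it follows that $\mathbb E_\nu Z=-\mathbb E\ell-\mathbb Eg=\lambda s^2(1+O(\eta))$. By (17), (18) and Pinsker's inequality,
$$\mathbb V(g)=\mathbb V(\ell^\mu-\ell)+W(\mu)\leqslant\bigl[h^2\mathcal K(\nu,\mu)+\gamma^2\bigr]/8=O(\eta^2)(s^2+\sigma^2).$$
Since $\sigma^2=\mathbb V(\ell+g)$, we conclude that $s=\sigma(1+O(\eta))$.

By continuity, we can now choose $\lambda\in[0,2x/\sigma]$ so that $\mathbb E_\nu Z=x\sigma$. Then $\lambda s=x(1+O(\eta))$. The maximising property of $\nu$ shows that $I(x\sigma)=\mathcal K(\nu,\mu)$, which proves the second assertion. From (20),
$$\mathbb P(Z\geqslant x\sigma)=e^{-I(x\sigma)}\,\mathbb E_\nu\bigl[e^{-\lambda\ell}\mathbf 1(\ell+g\geqslant0)\bigr].\tag{23}$$

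Under $\nu$, the variable $\ell$ is a sum of independent centred terms bounded by $\gamma$. By the Berry–Esseen theorem [15], the distribution function of $\ell/s$ is uniformly within $O(\gamma/s)$ of $\Phi$. The function $t\mapsto e^{-\lambda t}\mathbf 1(t\geqslant0)$ has total variation at most 2, and $R'(y)=O((1+y)^{-2})$. Therefore
$$\mathbb E_\nu\bigl[e^{-\lambda\ell}\mathbf 1(\ell\geqslant0)\bigr]=R(\lambda s)+O(\gamma/s)=R(x)+O(\gamma/\sigma).$$
As $1/R(x)=O(1+x)$, the first assertion will follow from (23) once we have proved
$$\mathbb E_\nu\bigl[e^{\lambda|\ell|}\mathbf 1(|\ell|\leqslant|g|)\bigr]=O(\gamma/s).\tag{24}$$

For this we use a weighted form of the concentration inequality method of Chen and Shao [7]. Until the end of the proof, norms and resampling refer to $\nu$. Let $\theta=1/(48\gamma)$ and $w=e^{\theta|g|}$. By (22), $\mathbb E_\nu w^4\leqslant3$.

Given the old and new values $a,a'$ of coordinate $i$, we have $g-g^{(i)}=D_i^{a,a'}f-\mathbb E_\nu D_i^{a,a'}f$. This function is centred, and its squared gradient is at most $\sum_jc_{ij}^2$. Lemma 1.3 and (5) give $\|g-g^{(i)}\|_4^2\leqslant\sqrt3\sum_jc_{ij}^2$. Since $|w-w^{(i)}|\leqslant\theta|g-g^{(i)}|(w+w^{(i)})$,
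$$\sum_i\|w-w^{(i)}\|_2^2\leqslant4\theta^2\|w\|_4^2\sum_i\|g-g^{(i)}\|_4^2\leqslant1.\tag{25}$$

Fix a real $t$. Let $\psi$ be $\ell-t$ truncated to $[-2\gamma,2\gamma]$, and put $\delta_i=\ell-\ell^{(i)}$. By exchangeability,
$$2\,\mathbb E_\nu(\ell w\psi)=\sum_i\mathbb E_\nu\bigl[\delta_iw(\psi-\psi^{(i)})\bigr]+\sum_i\mathbb E_\nu\bigl[\delta_i(w-w^{(i)})\psi^{(i)}\bigr].$$
The left-hand side and the second sum are $O(\gamma s)$, by (25) and the Cauchy–Schwarz inequality. In the first sum every integrand is nonnegative, and it equals $w\delta_i^2$ when $|\ell-t|\leqslant\gamma$. Since $\sum_i\mathbb E_\nu(\delta_i^2\mid X)\geqslant s^2$, we obtain, uniformly in $t$,
$$\mathbb E_\nu\bigl[w\,\mathbf 1(|\ell-t|\leqslant\gamma)\bigr]=O(\gamma/s).$$
For $\eta$ small we have $\lambda\leqslant\theta/2$, so the integrand in (24) is at most $w\exp(-|\ell|/(96\gamma))$. Summing over the windows centred at $t\in2\gamma\mathbb Z$ proves (24). □

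## 4. Optimal constants for bounded range functionals

We return to inequality (1), which places no restriction on $\lambda$.

**THEOREM 4.1.** – *For any bounded measurable $f$ and any real $\lambda$,*
$$\Bigl|\Lambda(\lambda)-\frac{\lambda^2}2V\Bigr|\leqslant|\lambda|^3\Bigl(\frac1{32}\sum_{i,j}b_ic_{ij}b_j+\frac1{36\sqrt3}\sum_ib_i^3\Bigr).$$
*Neither constant can be lowered, even if the other one is increased.*

*Proof.* – We follow the scheme of [4], with a different interpolation. Recall first that a centred variable $Y$ with values in an interval of length 1 satisfies $|\mathbb EY^3|\leqslant1/(6\sqrt3)$. Indeed, if the interval is $[u-1,u]$ with $u>0$, put $t=\mathbb EY^2/u\leqslant1-u$. The inequality $\mathbb E[(u-Y)(Y+t)^2]\geqslant0$ gives $\mathbb EY^3\leqslant ut(u-t)\leqslant1/(6\sqrt3)$, and the same applies to $-Y$.

Take $\lambda=1$. Let $\mathfrak F_i=\sigma(X_1,\dots,X_i)$ and $Z_i=\mathbb E(Z\mid\mathfrak F_i)$, and put
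$$\psi_i=\log\mathbb E(e^{Z_i-Z_{i-1}}\mid\mathfrak F_{i-1}),\qquad v_i=\mathbb V(Z_i\mid\mathfrak F_{i-1}).$$
Taylor's formula and the previous bound, used under tilted laws, give $|\psi_i-v_i/2|\leqslant b_i^3/(36\sqrt3)$. The identity $\mathbb V(Y)-\mathbb V(Y')=\operatorname{Cov}(Y-Y',Y+Y')$ gives $\operatorname{osc}_jv_i\leqslant b_ic_{ij}/2$ for $j<i$.

For $t\in[0,1]$, let $\rho_t$ be proportional to $e^{H_t}\mu$, where
$$H_t=Z_{i-1}+t\psi_i=(1-t)Z_{i-1}+t\log\mathbb E(e^{Z_i}\mid\mathfrak F_{i-1}).$$
Then
$$\log\mathbb Ee^{Z_i}-\log\mathbb Ee^{Z_{i-1}}=\int_0^1\mathbb E_{\rho_t}\psi_i\,dt.$$
The second expression for $H_t$ shows that $\operatorname{osc}_jH_t\leqslant b_j$. Under $\rho_t$, the law of $X_j$ given $\mathfrak F_{j-1}$ is therefore a tilt of $\mu_j$ by a function of oscillation at most $b_j$, and it lies within $b_j/4$ of $\mu_j$. Decomposing $v_i$ into its martingale differences under $\mu$, we get
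$$|\mathbb E_{\rho_t}v_i-\mathbb Ev_i|\leqslant\sum_{j<i}b_ic_{ij}b_j/8.$$
Since $\sum_i\mathbb Ev_i=V$, summing over $i$ proves the inequality.

Suppose now that the inequality holds with constants $k_1$ and $k_2$. Letting $\lambda\to0$ gives
$$|\mathbb EZ^3|/6\leqslant k_1\sum_{i,j}b_ic_{ij}b_j+k_2\sum_ib_i^3.$$
A single Bernoulli variable with parameter $(1-3^{-1/2})/2$ shows that $k_2\geqslant1/(36\sqrt3)$.

For $k_1$, take $f=Y+\epsilon\varphi(Y)$ on the uniform cube, where $Y=N^{-1/2}\sum_ix_i$, $\epsilon>0$, $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\mathbf 1_{[-T,T]}$. Then $b_i\leqslant2(1+\epsilon T)/\sqrt N$ and $c_{ij}\leqslant4\epsilon/N$. Let $N\to\infty$. The central limit theorem, with convergence of moments, and Gaussian integration by parts give
$$\frac\epsilon2[2\Phi(T)-1]+O_T(\epsilon^2)\leqslant16k_1\epsilon(1+\epsilon T)^2 .$$
Letting $\epsilon\to0$ and then $T\to\infty$ yields $k_1\geqslant1/32$. □

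## Conclusion

For $|\lambda|h\leqslant1/12$, the operator norm of the second differences and the one-coordinate projections control the log-Laplace transform from both sides. After mean field centring, the second differences suffice. No convexity or polynomial structure is needed. We have not tried to optimise the constants of Sections 1–3. We do not know whether Theorem 3.1 has a counterpart with $h$ in place of $\|c\|_{\rm HS}$, and we have not treated the Markov chains considered in [4].
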